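# When Does an Elected Committee Settle? A One-Third Threshold and the Effective Committee Size in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Committee Mechanism based Federated Learning (CMFL), a committee ranks $n$ training clients by gradient distance, and the $C$ clients in the middle of the ranking become the next committee. We ask whether this process settles. We show that an election is, in expectation, a gradient step on a potential that is convex whenever the client gradients are log-concave. For large elections, the committee converges for every such population if and only if $C/n>1/3$. For finite elections, we determine the worst-case long-run fluctuation of the committee up to absolute constants, for all $n$, $C$ and numbers of bounded Byzantine clients. It is that of a randomly drawn committee with only $1+\lceil(3C-n)/2\rceil_+$ members. A damped scoring rule, which stores one extra vector, removes the threshold.

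## 1 Introduction

Federated Learning (FL) trains a shared model from gradients computed by many clients. When no server is trusted, the clients must screen these gradients themselves. Che et al. [1] proposed CMFL for this purpose. A committee scores the uploaded gradients by their distance to its own gradients, and the scores decide both which gradients are aggregated and who serves next.

The election of CMFL passes over the best-scoring clients and seats those in the middle. Che et al. argue that this frees the system from its first committee and produces members who represent the majority. However, their convergence bound involves the election only through extremal constants, and it does not describe how the committee evolves. Since every committee chooses its successor, it is not evident that the succession comes to rest.

In this paper, we show that the answer depends on a comparison of two numbers: the number of seats, and the number of top clients who are passed over. Passing over the nearest clients pushes each committee away from its predecessor. When they outnumber the seats, the push can overshoot, and the committee oscillates even if every client is honest. Our contributions are as follows:

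- We identify the potential that the election minimizes, and prove that $C/n=1/3$ is the exact threshold for convergence over log-concave populations.
- We give matching upper and lower bounds on the fluctuation of finite committees during training. They are dimension-free and allow nonconvex losses and Byzantine clients.
- We give a damped scoring rule that has no such threshold.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 describes the election dynamics. Section 5 states the theorems, Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Related Work

Analyses of committees in FL have mainly counted malicious members. Li et al. [2] discussed random and top-score elections and estimated the probability of a malicious majority. Touat et al. [3] bounded the size needed for randomly formed committees to be mostly honest. These analyses do not follow the position of a committee in gradient space.

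Self-selecting groups have been studied outside FL. Alon et al. [4] found phase transitions for groups on a line that admit one member at a time by voting. Grinfeld et al. [5] proved convergence for a group that repeatedly replaces the member farthest from its mean. Both models reward closeness to the current group, whereas CMFL rejects the closest candidates.

The nearest mathematical work is in robust statistics. Replacing a center by the mean of its nearest points is the concentration step of Rousseeuw and Van Driessen [6]. Its potential is the distance to a measure of Chazal et al. [7], whose semiconcavity argument we reuse. That step always decreases its potential, as does mean shift with the usual kernels [8], by a majorization argument that fails once the nearest points are omitted. Hu et al. [9] studied sums over a middle range of ranked losses, which they treat as differences of convex functions. We also use the idea, due to Prékopa [10], that log-concavity makes quantile constraints convex. To our knowledge, neither the threshold nor the effective size below was known.

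## 3 Background

### 3.1 Committee Mechanism based Federated Learning

Round $t$ of CMFL consists of the following steps.

1. Each of the $C$ committee members computes a reference vector, namely its gradient at the model $\mathbf w_t$.
2. A new set of $n$ training clients submits gradients.
3. Each submission is scored by the reciprocal of its mean squared distance to the references.
4. Submissions selected by score are averaged, and the model takes a step with learning rate $\eta_t$.
5. The $C$ training clients with middle scores become the committee.

### 3.2 Problem Formulation

Let the *committee center* $c_t\in\mathbb R^d$ be the mean of the references. The mean squared distance from a vector $g$ to the references is $\|g-c_t\|^2$ plus a term that does not depend on $g$. Hence clients are ranked by distance to $c_t$, nearest first, with ties broken by index. For $1\le C\le n$, the elected ranks are
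$$A+1,\dots,B,\qquad A=\lfloor (n-C)/2\rfloor,\qquad B=A+C .$$

We model a large client pool by a distribution of types $\theta$ with local objectives $F_\theta$. In each round, $n-f$ training clients are honest, and their types are drawn independently of each other and of the past. Honest clients use the full local gradient $\nabla F_\theta(\mathbf w_t)$.

The other $f$ training clients are Byzantine. They may see the honest submissions before making their own. If elected, they may use false references, which they must fix before the next training clients are drawn.

## 4 Election Dynamics

### 4.1 Election Map and Potential

Fix a gradient distribution $P$ and a center $c$. Order $n$ independent samples as $X_{(1)},\dots,X_{(n)}$ by distance to $c$, and define
$$Y(c)=\frac1C\sum_{i=A+1}^{B}X_{(i)},\qquad M(c)=\mathbb E\,Y(c),\qquad \Phi(c)=\frac1{2C}\sum_{i=A+1}^B\mathbb E\|X_{(i)}-c\|^2 .$$
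We call $M$ the *election map* and $\Phi$ the *potential*.

### 4.2 Large Elections

Let $r(q,c)$ be the smallest radius at which the closed ball around $c$ has mass at least $q$. We call this ball the *$q$-ball*, and write $m(q,c)$ for the mean of $P$ conditioned on it. When $n\to\infty$ and $C/n\to\lambda\in(0,1)$, the elected quantiles run from $a=(1-\lambda)/2$ to $b=(1+\lambda)/2$. The corresponding map and potential are
$$M_\lambda(c)=\frac{b\,m(b,c)-a\,m(a,c)}{\lambda},\qquad \Phi_\lambda(c)=\frac1{2\lambda}\int_a^b r(q,c)^2\,dq .$$

Suppose that $d=1$ and $P$ has a log-concave density $p$. Write $p_\pm=p(c\pm r(q,c))$. A sample at distance $r=r(q,c)$ equals $c\pm r$ with probabilities proportional to $p_\pm$. Let $\tau(q,c)$ be its conditional mean. Differentiating $P([c-r,c+r])=q$ gives
$$\tau=c+r\,\frac{p_+-p_-}{p_++p_-}=c-\partial_c\frac{r^2}{2},\qquad q\,\partial_c m=\frac{4r\,p_+p_-}{p_++p_-},\tag{1}$$
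unless $c-r$ or $c+r$ is an endpoint of the support. The map $M_\lambda$ is the average of $\tau(q,\cdot)$ over $q\in[a,b]$, and we set $M_0=\tau(1/2,\cdot)$.

### 4.3 Damped Scoring

For $\gamma\in(0,1]$, we also consider ranking clients by their distance to $\bar c_t$, where
$$\bar c_1=c_1,\qquad \bar c_{t+1}=(1-\gamma)\bar c_t+\gamma c_{t+1}.$$
CMFL is the case $\gamma=1$, which is meant unless we say otherwise.

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 1** (Lipschitz Gradient). *Every $\nabla F_\theta$ is $L$-Lipschitz, and the deterministic learning rates satisfy $\eta_t\to0$.*

**Assumption 2** (Bounded Gradient). *All local gradients, and all Byzantine submissions and references, have norm at most $G$.*

**Assumption 3** (Log-concave Population). *For every $\mathbf w$, the distribution of $\nabla F_\theta(\mathbf w)$ is log-concave, possibly on a proper affine subspace.*

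Assumption 3 holds in the Dirichlet model of label skew [11] when all Dirichlet parameters are at least one. There $F_\theta=\sum_j\theta_jF_j$, where $F_j$ is the loss on class $j$. The gradient is then a linear image of a log-concave vector, whatever the network. Some restriction on Byzantine members is necessary, since one member reporting arbitrary scores could dictate the whole ranking.

### 5.2 Definition

**Definition 1** (Committee Volatility). *The volatility of a run is*
$$V=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|c_{t+1}-c_t\|^2 .$$
*Let $V^*(n,C,f)$ be the supremum of $V/G^2$ over all dimensions, populations, selection rules, initial committees and attacks that satisfy Assumptions 1 to 3.*

**Definition 2** (Effective Size). *With $x_+=\max\{x,0\}$, let*
$$C_e=1+(C-A)_+=1+\lceil(3C-n)/2\rceil_+ .$$

### 5.3 Result and Analysis

**Theorem 1** (One-Third Threshold). *If $1/3<\lambda<1$, then for every log-concave $P$ on $\mathbb R^d$ other than a point mass, the iterates of $M_\lambda$ converge from every starting point to a minimizer of $\Phi_\lambda$. If $0<\lambda\le1/3$, there is a compactly supported log-concave $P$ on $\mathbb R$ for which $M_\lambda$ has a cycle of period two.*

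**Theorem 2** (Effective Size of the Committee). *There is an absolute constant $\kappa>0$ such that, for all $1\le C\le n$ and $0\le f\le n$,*
$$\kappa\min\Big\{1,\frac1{C_e}+\frac{f^2}{C_e^2}\Big\}\le V^*(n,C,f)\le512\min\Big\{1,\frac1{C_e}+\frac{f^2}{C_e^2}\Big\}.$$
*Moreover, let $\Phi_t$ be the potential of the honest gradient distribution at $\mathbf w_t$. Under Assumptions 1 to 3,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\Phi_t(c_t)-\min\Phi_t\big]\le\frac V2+\frac{8G^2f}{C}.\tag{2}$$

**Theorem 3** (Damped Scoring). *Under Assumptions 1 to 3, damped scoring with $\gamma=C/B$ satisfies $V\le(20n+512f^2)G^2/C^2$.*

**The meaning of the effective size.** A committee of $k$ independently drawn members, up to $f$ of them Byzantine, has worst-case volatility of order $G^2\min\{1,1/k+f^2/k^2\}$. Theorem 2 gives this expression with $k=C_e$. In the worst case, each top client who is passed over cancels one seat.

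**The effect of Byzantine clients.** If $C=n/3+\sqrt n$, the honest volatility is $O(G^2/\sqrt n)$. Yet $\sqrt n$ attackers, who hold a vanishing fraction of the seats, can raise it to order $G^2$ by pushing in time with the oscillation. With damped scoring, the volatility under any such attack is $O(G^2/n)$.

**The effect of the first committee.** The potential is a smoothed version of the least median of squares criterion [12], which seeks the smallest ball containing half of the population. This gives a precise sense in which the committee represents the majority. By (2), when $C_e$ is large compared with $1+f$, the center is nearly optimal for this criterion on average, whatever the first committee was.

## 6 Examples

**The settings of CMFL.** In [1], the committee forms $\omega\%$ of the active clients, so $C/n=\omega/(100-\omega)$ and the threshold is $\omega=25$. The default $\omega=40$ is above it, and the tested values $10$ and $20$ are below it.

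**An exponential population.** Let $p(x)=e^{-x}$ for $x\ge0$, and put $x_q=-\log(1-q)$. If $c\le x_q/2$, the $q$-ball meets the support in $[0,x_q]$. Otherwise $\sinh r=qe^c/2$ and $\tau=c-r\tanh r$. Every fixed point of $M_\lambda$ therefore lies in $(x_a/2,x_b/2)$. There $r=r(a,c)$ satisfies $\sinh^2r\le a/4\le1/8$, so (1) gives
$$M_\lambda'(c)=-\frac a\lambda\cdot\frac{r}{\sinh r\cosh r}\le-\frac{a}{\lambda\cosh^2r}\le-\frac{8a}{9\lambda}.$$
The unique equilibrium is thus repelling whenever $\lambda<4/13\approx0.308$, which is close to the worst case.

**Two clusters.** Log-concavity cannot be dropped. For $1/3\le\lambda<1$, put mass $b/2$ at each of $\pm1$ and mass $1-b$ at $4$. From the center $a/\lambda$, a large election passes over mass $a$ at $+1$, discards the mass at $4$, and moves to $-a/\lambda$. It then moves back.

## 7 Conclusion

The middle-rank election of CMFL settles for all log-concave populations exactly when it seats more than one third of the training clients. Its worst-case fluctuation is governed by the effective size $C_e$, and damped scoring removes the threshold. Our results concern the committee and make no claim about the accuracy of the trained model. The constant $\kappa$ is not explicit, and the extension to mini-batch gradients remains open.

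## Appendix A: Proof of the Theorems

### A.1 Definition and Lemma

In the lemmas, $Y$, $M$ and $\Phi$ may refer to any window $0\le A<B\le n$, with $C=B-A$. *Slopes* are difference quotients. Let $U_1\le\dots\le U_n$ be uniform order statistics on $(0,1)$. For a fixed $c$, the ordered distances can be represented as $r(U_i,c)$. In the setting of (1), the $X_{(i)}$ are independent given $U$, with means $\tau(U_i,c)$.

**Lemma 1** (Election Potential). *Let $P$ be log-concave. Then $r(q,\cdot)$ and $\Phi$ are convex, $\nabla\Phi(c)=c-M(c)$, and $\Phi(c)-\frac B{2C}\|c\|^2$ is concave. If $P$ is not a point mass, the same holds for $\Phi_\lambda$ and $M_\lambda$ with $b/\lambda$ in place of $B/C$, and for $d=1$ the slopes of $m(q,\cdot)$ lie in $[0,1]$.*

**Lemma 2** (Replacement Bound). *If all vectors have norm at most $G$, replacing one of them changes $Y(c)$ by at most $2G/C$, and $\mathbb E\|Y(c)-M(c)\|^2\le nG^2/C^2$.*

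**Lemma 3** (Oscillating Populations). *For each $\lambda\in[0,1/3]$ there are a log-concave density supported in $[-2,2]$, a compact interval $I$ and a point $c^*\in I$ with the following properties. The map $M_\lambda$ sends $I$ continuously into its interior, and $c^*$ is the only solution of $M_\lambda(c)=c^*$ in $I$. Both ends of the $a$-ball at $c^*$ are interior to the support. Moreover:*

- *If $\lambda<1/3$, then $\tau$ is smooth near $[a,b]\times I$, and $M_\lambda'(c^*)<-1$.*
- *If $\lambda=1/3$ and $c$ is near $c^*$, then $m(q,c)=c$ for $q$ near $1/3$, and $m(q,c)$ does not depend on $c$ for $q$ near $2/3$.*

**Lemma 4** (Finite Elections). *Take the population of Lemma 3. Let $C\to\infty$, $C/n\to\lambda$ and $A/n\to a$, and put $\rho=\min\{1,(A-1)/C\}$. There are constants $h,K>0$ such that, eventually, $M$ has a fixed point $c^\circ\in I$ and:*

1. *$M(I)$ has distance at least $2h$ from $\mathbb R\setminus I$.*
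2. *The slopes of $M$ on $[c^\circ-h,c^\circ+h]$ are at most $-\rho$, and $|M(c)-c^\circ|\ge\rho\min\{|c-c^\circ|,h\}$ on $I$.*
3. *$\mathbb E(Y(c)-M(c))^4\le K/C^2$ on $I$, and $\operatorname{Var}Y(c)\ge1/(KC)$ for $|c-c^\circ|\le h$.*

**Lemma 5** (Escape from Equilibrium). *Fix $h,K>0$. Consider a sequence of systems*
$$y=M(x)+\xi,\qquad x'=y+\delta\operatorname{sgn}y,\qquad\mathbb E[\xi\mid x]=0,$$
*in which the real random variables $x$ and $x'$ have the same law, and $\operatorname{sgn}0=1$. Suppose that each system has an interval $I\supset[-h,h]$ such that, for $x\in I$,*
$$\operatorname{dist}(M(x),\mathbb R\setminus I)\ge2h,\qquad|M(x)|\ge\rho\min\{|x|,h\},\qquad\mathbb E[\xi^4\mid x]\le K\sigma^4,$$
*and that $\mathbb E[\xi^2\mid x]\ge\sigma^2>0$ for $|x|\le h$. If $\rho\le1$, $0\le\delta\to0$ and $u:=1-\rho+\sigma^2\to0$, then*
$$W:=\mathbb E\min\{x^2,h^2\}=\Omega\big(\min\{1,\ \sigma^2/u+\delta^2/u^2\}\big).$$

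### A.2 Proof of Lemma

#### A.2.1 Proof of Lemma 1

A Minkowski convex combination of two balls is the ball whose center and radius are the same combinations of theirs. If both balls have mass at least $q$, so does the combination, by log-concavity. Hence $r(q,\cdot)$ is convex. It follows that $r(q,\cdot)^2$, $\Phi$, $\Phi_\lambda$ and
$$\Psi_k(c):=\frac12\sum_{i\le k}\mathbb E\,r(U_i,c)^2=\frac12\,\mathbb E\min_{|J|=k}\sum_{j\in J}\|X_j-c\|^2$$
are convex. The function $\Psi_k-k\|c\|^2/2$ is an expected minimum of affine functions, so it is concave. Since $C\Phi=\Psi_B-\Psi_A$ and $\Psi_A$ is convex, $C\Phi-B\|c\|^2/2$ is concave.

The gradient formula is immediate for a point mass. Any other log-concave measure has a density on its affine hull [13], so spheres are null sets. At a fixed $c$, the minimizing $J$ is then almost surely unique. Dominated convergence gives $\nabla\Psi_k=kc-\mathbb E\sum_{i\le k}X_{(i)}$, and so $\nabla\Phi=c-M$.

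For large elections, replace $\Psi_k$ by $\frac12\int_0^qr(s,c)^2ds$. This is the minimum of $\frac12\int\|x-c\|^2dP'$ over measures $0\le P'\le P$ of mass $q$. The only minimizer is the restriction of $P$ to the $q$-ball, so the gradient is $q(c-m(q,c))$. The function is convex, and becomes concave when $q\|c\|^2/2$ is subtracted. The remaining claims follow. ∎

#### A.2.2 Proof of Lemma 2

Delete the $j$-th vector, and let $Z_j$ be the sum of ranks $A+1,\dots,B-1$ among the others. These $C-1$ vectors are elected wherever the $j$-th vector lies. Thus $CY-Z_j$ is a single vector of norm at most $G$, which proves the first claim. Since $Z_j$ does not depend on $X_j$, the Efron–Stein inequality [14], applied to each coordinate, gives
$$C^2\,\mathbb E\|Y-M\|^2\le\sum_j\mathbb E\|CY-Z_j\|^2\le nG^2 .\qquad∎$$

#### A.2.3 Proof of Lemma 3

*The case $\lambda=1/3$.* Let $p$ equal $1$ on $[0,0.52]$ and then decrease linearly to $0$ at $1.48$. The interval $[0,0.68]$ has mass $2/3$. Its conditional mean $c^*$ exceeds $1/3$ because $p\le1$, and is below $0.34$ because $p$ is nonincreasing and nonconstant there. Put
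$$\zeta=0.34-c^*\in(0,1/150),\qquad I=[c^*-5\zeta/4,\ c^*+3\zeta/2].$$

For $c\in I$, the $1/3$-ball lies inside $(0,0.52)$. For $c<0.34$, the $2/3$-ball extends past the left end of the support. This proves the claims about $m$. It also shows that $M_\lambda(c)=2m(2/3,c)-c$ on $I$, which equals $2c^*-c$ for $c\le c^*+\zeta$.

On the rest of $I$, the $2/3$-ball lies in $(0,0.7)$ and has $p_-=1$, $p_+>0.8$ and $r\ge1/3$. By (1) and Lemma 1, $8/9\le\partial_cm\le1$, so $0<M_\lambda'\le1$. On this piece, which has length $\zeta/2$, the map therefore takes values in $[c^*-\zeta,c^*-\zeta/2]$. Hence $M_\lambda(I)=[c^*-\zeta,c^*+5\zeta/4]$, and only $c^*$ is mapped to $c^*$.

*The case $\lambda<1/3$.* We take an almost flat density with a soft left edge and a small tilt, compute a scaling limit of $M_\lambda$, and then tune the tilt. Let
$$S(z)=\frac1{1+e^{-z}},\qquad\Lambda(z)=-\log S(z)=\int_z^\infty(1-S).$$
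For $\alpha,\varepsilon>0$, consider the smooth log-concave densities on $[-1,1]$ given by
$$p(x)\propto e^{-\alpha\varepsilon x}S(x/\varepsilon)\quad(\lambda>0),\qquad p(x)\propto e^{-\alpha\varepsilon x}S(x/\varepsilon)^{20\varepsilon}\quad(\lambda=0).$$
Let $c(z)$ be the center whose $b$-ball has left end $\varepsilon z$. The mass constraint gives $c'(z)=\varepsilon(1+p_-/p_+)/2$. The following limits, as $\varepsilon\to0$, are uniform for bounded $z$.

Suppose that $\lambda>0$. The normalizing constant is $1+O(\varepsilon)$. The $b$-ball tends to $[0,b]$, with $p_-\to S=S(z)$ and $p_+\to1$. The $a$-ball tends to $[\lambda/2,1/2]$, with $p_\pm\to1$. In the integral of $(x-c)p(x)$ over the $q$-ball, the tilt contributes $-\alpha\varepsilon q^3/12+o(\varepsilon)$. The deficit $1-S(x/\varepsilon)$ contributes $\varepsilon b\Lambda(z)/2+o(\varepsilon)$ for $q=b$, and $o(\varepsilon)$ for $q=a$. Put $\beta=b/\lambda>2$. Using (1) for the derivative, we obtain
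$$\frac{M_\lambda-c}{\varepsilon/2}\to\beta\Lambda(z)-\frac{\alpha(b^3-a^3)}{6\lambda},\qquad M_\lambda'\to\frac1\lambda\Big(\frac{2bS}{1+S}-a\Big)=1-\beta\,\frac{1-S}{1+S}.$$

Suppose that $\lambda=0$. The unnormalized density tends uniformly to $e^{20\min\{x,0\}}$, whose integral $Z$ lies in $(1,1.05)$. The radius of the $1/2$-ball tends to $r_0=Z/4$. We have $\log(p_+/p_-)=\varepsilon(20\Lambda(z)-2\alpha r_0)+o(\varepsilon)$, and direct differentiation shows that its derivative in $c$ tends to $-20(1-S)$. By (1), $M_0-c=r\tanh\big(\frac12\log(p_+/p_-)\big)$. With $\beta=10r_0>2$, we obtain
$$\frac{M_0-c}{\varepsilon}\to\beta\Lambda(z)-\alpha r_0^2,\qquad M_0'\to1-\beta(1-S).$$

Set $j=1$ if $\lambda>0$ and $j=0$ if $\lambda=0$. In the affine coordinate $y=(1+j)(c-c(0))/\varepsilon+j\log2$, the map $M_\lambda$ thus converges locally in $C^1$ to
$$H(y)=y+\beta\Lambda(z)-\alpha',\qquad\text{where }y=z+j\log(1+e^z),$$
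and $\alpha'$ is a fixed positive multiple of $\alpha$.

The derivative $H'=1-\beta(1-S)/(1+jS)$ increases strictly from $1-\beta<-1$ to $1$. Let $y_0$ satisfy $H'(y_0)=-1$, and choose $\alpha'$ so that $H(y_0)=y_0$. Using $dS/dy=S(1-S)/(1+jS)$, we find at $y_0$ that
$$H''=\frac{2(1+j)S}{(1+jS)^2},\qquad\frac{H'''}{H''}=\begin{cases}1-2S,&j=0,\\(1-4S+S^2)/(1+S)^2,&j=1.\end{cases}$$
Hence $D:=H'''+\frac32(H'')^2$ equals $(1+S)H''$ or $H''$, respectively, and is positive. As in the usual analysis of period doubling [15], Taylor expansion gives
$$H(H(y_0+s))=y_0+s-Ds^3/3+O(s^4).$$

Take $v$ slightly above $y_0$, so that $H(H(v))<v$. Take $v'$ slightly below $H(v)$, so that $H(v')<v$. Then $H'<0$ on $[v',v]$, and $H$ maps this interval into its interior.

Now increase $\alpha'$ slightly. Both properties persist, and the fixed point moves left, where $H'<-1$. By $C^1$ convergence, $M_\lambda$ has all three properties on the corresponding interval $I$ when $\varepsilon$ is small. For $c\in I$, the $b$-ball lies inside $(-1,1)$, so $\tau$ is smooth near $[a,b]\times I$. ∎

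#### A.2.4 Proof of Lemma 4

Let $Q=U_i$, with $i$ uniform on $\{A+1,\dots,B\}$. Then $M(c)=\mathbb E\,\tau(Q,c)$, and $Q$ converges in law to the uniform distribution on $[a,b]$, which is a point mass if $\lambda=0$. For $c\in I$, the function $\tau(\cdot,c)$ is bounded and almost everywhere continuous under this limit. So $M\to M_\lambda$ pointwise on $I$. The convergence is uniform, because $c-M(c)$ is nondecreasing and its limit is continuous.

We next show that the slopes of $M$ are eventually at most $-\rho$ on a fixed open interval $N\ni c^*$.

If $\lambda<1/3$, let $J$ be a compact neighborhood of $[a,b]$ with $\tau$ smooth on $J\times I$. The derivative of $\mathbb E[c-\tau(Q,c);Q\in J]$ converges uniformly to $1-M_\lambda'$, which exceeds $2$ near $c^*$. The contribution of $Q\notin J$ is nondecreasing in $c$, by (1) and Lemma 1. This proves the claim.

If $\lambda=1/3$, condition on the $(k+1)$-th distance. The $k$ nearest samples are then independent draws from the ball inside it, so
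$$CM(c)=B\,\mathbb E\,m(U_{B+1},c)-A\,\mathbb E\,m(U_{A+1},c).$$
Except with exponentially small probability, $U_{B+1}$ and $U_{A+1}$ lie in the neighborhoods of $2/3$ and $1/3$ given by Lemma 3. The slopes of $m$ always lie in $[0,1]$. Hence the slopes of $CM$ on $N$ are at most $-A+o(1)$, which proves the claim.

Since $c-M_\lambda(c)$ changes sign strictly at $c^*$, the map $M$ has a fixed point $c^\circ\to c^*$. On $I\setminus N$, $|M_\lambda-c^*|$ is bounded away from zero. Claims 1 and 2 now follow for small $h$.

Given $U$, the variance of $X_{(i)}$ is $4r^2p_+p_-/(p_++p_-)^2$. This is bounded below for $U_i$ near $a$ and $c$ near $c^*$, and $Q$ is near $a$ with probability bounded below. Conditional independence gives $\operatorname{Var}Y=\Omega(1/C)$.

If $\lambda>0$, Lemma 2 and the bounded differences inequality [14] give a fourth central moment of $O(n^2/C^4)=O(C^{-2})$. If $\lambda=0$, conditional independence gives $\|Y-\mathbb E[Y\mid U]\|_4=O(C^{-1/2})$. Since $\tau$ is bounded, and smooth near $q=1/2$, every elected rank satisfies
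$$\big\|\tau(U_i,c)-\tau(\tfrac i{n+1},c)\big\|_4=O\big(\|U_i-\tfrac i{n+1}\|_4\big)=O(n^{-1/2})$$
uniformly on $I$. Averaging over $i$ shows that $\mathbb E[Y\mid U]$ is within $O(n^{-1/2})$ of a constant in $L^4$. This proves Claim 3. ∎

#### A.2.5 Proof of Lemma 5

Put $R=\min\{1,\sigma/\sqrt u+\delta/u\}$, so that $\sigma=o(R)$. Suppose that $\sqrt W=o(R)$ along a subsequence. Choose $\ell$ with $\sqrt W+\sigma=o(\ell)$ and $\ell=o(R)$.

Fix an even function $\psi$ that is nondecreasing and $C^2$ on $[0,\infty)$, with $\psi(s)=|s|+s^2$ for $|s|\le1$ and $\psi(s)=3$ for $|s|\ge2$. Let $g(x)=\psi(x/\ell)$. We bound
$$\Gamma=\mathbb E[g(x')-g(M(x));\,x\in I]$$
from both sides.

*Upper bound.* Eventually $\rho\ge1/2$ and $4\ell\le h$. If $x\in I$ and $|x|\ge4\ell$, then $g(M(x))=g(x)=3$. If $|x|<4\ell$, then $g(M(x))\ge g(\rho x)\ge g(x)-O(1-\rho)$. If $x\notin I$, then $g(x')-g(x)\ge-3\cdot\mathbf 1\{x'\in I\}$. Equality of the laws gives
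$$\Pr(x\notin I,\ x'\in I)=\Pr(x\in I,\ x'\notin I)\le\Pr(x\in I,\ |\xi|\ge h)=O(\sigma^4).$$
Since $\mathbb E g(x')=\mathbb E g(x)$, we conclude that $\Gamma\le O(u)$.

*Lower bound.* We have $\Pr(|x'|>\ell/2)=\Pr(|x|>\ell/2)\le4W/\ell^2\to0$. So the event
$$\mathcal E=\{x\in I,\ |x'|\le\ell/2,\ |\xi|\le\ell/2\}$$
has probability tending to one. On it, $|y|\le\ell$ and $|M(x)|\le\ell$.

Since $|x'|=|y|+\delta$, the difference $g(x')-g(y)$ is nonnegative, and it is at least $\delta/\ell$ on $\mathcal E$.

Set $g'(0)=0$, and consider the remainder $g(y)-g(M(x))-g'(M(x))\xi$. It is at least $\xi^2/\ell^2$ on $\mathcal E$. It is always at least $-O(\xi^2/\ell^2)$, because the only corner of $\psi$ is convex. The linear term has conditional mean zero. Also, $\mathbb E[\xi^2;x\in I]\ge(1-o(1))\sigma^2$, and the Cauchy–Schwarz inequality gives $\mathbb E[\xi^2;x\in I,\mathcal E^c]=o(\sigma^2)$. Therefore
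$$\Gamma\ge(1-o(1))(\delta/\ell+\sigma^2/\ell^2).$$

The two bounds give $\delta/u+\sigma/\sqrt u=O(\ell)$, which contradicts $\ell=o(R)$. ∎

### A.3 Proof of Theorem 1

By Lemma 1, $M_\lambda$ is a unit gradient step on the convex function $\Phi_\lambda$, whose gradient is $(b/\lambda)$-Lipschitz. This function tends to infinity with $\|c\|$, so it has a minimizer. Gradient descent on such a function converges to a minimizer whenever the step size times the Lipschitz constant is below $2$ [16]. The condition $b/\lambda<2$ is exactly $\lambda>1/3$.

For $\lambda\le1/3$, use Lemma 3. If $\lambda=1/3$, then $M_\lambda(c)=2c^*-c$ near $c^*$, which gives cycles of period two. If $\lambda<1/3$, then $M_\lambda\circ M_\lambda$ maps $I$ into its interior and has derivative above $1$ at $c^*$, so it has another fixed point. That point is not fixed by $M_\lambda$, because $c-M_\lambda(c)$ is nondecreasing and has positive derivative at its zero $c^*$. ∎

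### A.4 Proof of Theorems 2 and 3

**Upper bounds.** Let $\gamma$ be such that $\nu:=1-\gamma B/(2C)$ lies in $(0,1/2]$. Complete the honest submissions of round $t$ with $f$ further independent honest gradients. Let $Y_t$ be the result of electing from this sample with center $\bar c_t$.

By Lemma 2, restoring the Byzantine submissions changes the result by at most $2Gf/C$. False references add at most $2Gf/C$, and the model update moves each honest reference by at most $LG\eta_t$. Hence, by Lemmas 1 and 2,
$$\Delta_t:=c_{t+1}-\bar c_t=-\nabla\Phi_t(\bar c_t)+\xi_t+e_t,\qquad\|e_t\|\le\epsilon_t:=\frac{4Gf}C+LG\eta_t,\tag{3}$$
where $e_t=c_{t+1}-Y_t$, and $\xi_t$ has conditional mean zero with $\mathbb E\|\xi_t\|^2\le s^2:=nG^2/C^2$.

Since $\bar c_{t+1}=\bar c_t+\gamma\Delta_t$, Lemma 1 gives
$$\Phi_t(\bar c_{t+1})\le\Phi_t(\bar c_t)+\gamma\langle\nabla\Phi_t(\bar c_t),\Delta_t\rangle+\frac{\gamma^2B}{2C}\|\Delta_t\|^2 .$$
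Substituting (3), we obtain
$$\nu\|\Delta_t\|^2\le\frac{\Phi_t(\bar c_t)-\Phi_t(\bar c_{t+1})}\gamma+\langle\xi_t+e_t,\Delta_t\rangle .$$
The two inner products satisfy
$$\mathbb E\langle\xi_t,\Delta_t\rangle\le s^2+s\epsilon_t\le\frac54s^2+\frac{\epsilon_t^2}{2\nu},\qquad\langle e_t,\Delta_t\rangle\le\frac\nu2\|\Delta_t\|^2+\frac{\epsilon_t^2}{2\nu}.$$

Evaluate the same client types at $\mathbf w_t$ and $\mathbf w_{t+1}$. Every distance changes by at most $LG\eta_t$, and hence so does every ordered distance. Thus $|\Phi_{t+1}-\Phi_t|\le2LG^2\eta_t\to0$ on the ball of radius $G$. The potential terms therefore vanish in the time average, and
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\|\Delta_t\|^2\le\frac{5nG^2}{2\nu C^2}+\frac{32G^2f^2}{\nu^2C^2}.\tag{4}$$

For $\gamma=1$ and $C>A$, we have $\nu=(C-A)/(2C)$ and $n\le3C$, so
$$V\le\frac{15G^2}{C-A}+\frac{128G^2f^2}{(C-A)^2}.$$
In this case $C_e\le2(C-A)$. Together with the trivial bound $V\le4G^2$, this proves the upper bound of Theorem 2.

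For $\gamma=C/B$, we have $\nu=1/2$ and $c_{t+1}-c_t=\Delta_t-(1-\gamma)\Delta_{t-1}$. So $V$ is at most four times the right side of (4), which proves Theorem 3.

**The potential gap.** Take $\gamma=1$, and divide time into blocks of a fixed length $k$. In each block, let $v$ minimize the potential of its first round. We may take $\|v\|\le G$, since projection onto that ball does not increase the distance to any gradient. Within the block, $\Phi_t(v)\le\min\Phi_t+o(1)$ as $t\to\infty$. By (3) and convexity,
$$2\,\mathbb E[\Phi_t(c_t)-\Phi_t(v)]\le\mathbb E\|c_t-v\|^2-\mathbb E\|c_{t+1}-v\|^2+4G\epsilon_t+\mathbb E\|\Delta_t\|^2 .$$
Summing bounds the left side of (2) by $2G^2/k+8G^2f/C+V/2$. Letting $k\to\infty$ proves (2).

**A first lower bound.** We use $d=1$ and $F_\theta(\mathbf w)=\theta\mathbf w$ with $\theta\sim P$, so that the gradient distribution is $P$ in every round.

Let $P$ be uniform on $[-1,1]$, let $G=1$, and let every client behave honestly. Given the distances, the variables $X_{(i)}-c$ are independent, and their nonzero means all have the sign of $-c$. Also, $r(q,c)\ge q$. Hence
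$$\mathbb E(Y(c)-c)^2\ge\frac1{C^2}\sum_{i=A+1}^B\mathbb E\,U_i^2\ge\frac1{16C},$$
where we used $\mathbb E\,U_i=i/(n+1)$ and the fact that the average elected rank is at least $n/2$.

Next, $k=\min\{f,C\}$ attackers can all win seats, while any remaining attackers behave honestly. They submit values whose distance to $c_t$ lies strictly between the $A$-th and $(A+1)$-th distances of the other clients, the $0$-th distance being $0$. Such values exist between $c_t$ and the $(A+1)$-th gradient. (If $k=n$, any values will do.) If they then all use the reference $\pm1$ according to one fresh fair coin, we get $V\ge k^2/C^2$. Thus
$$V^*=\Omega\big(\min\{1,\ 1/C+f^2/C^2\}\big).\tag{5}$$

**The sharp lower bound.** Suppose that no constant $\kappa$ works. Then there is a sequence of triples $(n,C,f)$ along which
$$V^*=o(R^2),\qquad R^2:=\min\{1,\ 1/C_e+f^2/C_e^2\}.$$
By (5), this forces $C_e/C\to0$ and $f/C\to0$. In particular $C\to\infty$, and along a subsequence $C/n\to\lambda\in[0,1/3]$. Take the population of Lemma 3 for this $\lambda$, with $G=3$.

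Let the $f$ attackers win seats as above. The honest members are then chosen by an election with parameters $(n-f,A,C-f)$, to which Lemma 4 applies. Let $Y$, $M$, $\rho$ and $c^\circ$ refer to that election. Every elected attacker uses the reference $Y+\operatorname{sgn}(Y-c^\circ)$, so the next center is
$$c'=Y(c)+\delta\operatorname{sgn}(Y(c)-c^\circ),\qquad\delta=f/C .$$
This is a Markov chain on $[-3,3]$. At each fixed $c$, the function $Y$ is almost surely locally constant, so the transition kernel is weakly continuous. By the Krylov–Bogolyubov theorem, the chain has a stationary law. We take as the first committee the result of one election from a center with that law.

Apply Lemma 5 to $x=c-c^\circ$. Its hypotheses hold by Lemma 4, with $\sigma^2=\Theta(1/C)$ and $1-\rho\le C_e/C$. Thus $u=O(C_e/C)\to0$, and $W=\Omega(R^2)$.

The function $c-M(c)$ is nondecreasing, vanishes at $c^\circ$, and has slopes at least $1$ within distance $h$ of $c^\circ$. So $|c-M(c)|\ge\min\{|x|,h\}$, and
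$$\sqrt V\ge\|Y(c)-c\|_2-\delta\ge\|M(c)-c\|_2-\delta\ge\sqrt W-\delta .$$
Finally, $\delta=o(R)$, because $f/C\to0$ and $C_e/C\to0$. Hence $V^*\ge V/9=\Omega(R^2)$. This contradiction completes the proof of Theorem 2. ∎
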